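\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Dis{\mathtt{Dis}}
\def\Err{\mathtt{Err}}
\def\Draw{\mathtt{Draw}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}

\title{Model-Agnostic Private Learning Without the Square Root:\\ Overlapping Teachers in Polynomial Time}
\author{Claude}
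\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-and-aggregate, the mechanism behind the Private Aggregation of Teacher Ensembles (PATE), makes any black-box algorithm differentially private. Its price is a sample size larger by the square root of the dimension. We show that this price can be almost entirely removed in polynomial time. For every constant $\gamma>0$, a learner that reaches constant error from $d$ examples, and tolerates a small constant rate of wrong labels, yields a private learner with error $\alpha$ in the realizable setting from $\tilde O((d/\alpha)^{1+\gamma}/\epsilon)$ private examples and $\tilde O(d/\alpha)$ public unlabeled ones. The label space may be unbounded. For VC dimension $d$, PATE was known to achieve $\tilde O(d^{3/2}/(\alpha\epsilon))$, and $\Omega(d/(\alpha\epsilon))$ is necessary. The same mechanism is a polynomial-time black-box reduction from private to robust estimation in Euclidean space. Our teachers are trained on overlapping subsamples. The new step is to track the joint influence of every small group of records, and to stop an influential group from appearing in the same teacher while its members remain in use. Privacy holds for all inputs and requires nothing of the black box.
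\end{abstract}

\section{Introduction}

Most learning algorithms were not designed with differential privacy (DP) \citep{dwork2006} in mind. It is therefore valuable to have wrappers that make an algorithm private without looking inside it. The standard wrapper is sample-and-aggregate \citep{nissim2007}. It cuts the data into disjoint parts, runs the algorithm on each part, and combines the results with noise. PATE \citep{papernot2017,papernot2018} applies this to classification. The parts train ``teachers'', their noisy votes label a public unlabeled dataset, and a ``student'' is trained on those labels.

Every part must be large enough to learn from, so the sample size is multiplied by the number of teachers. If nothing is known about the teachers' outputs, averaging $d$ of their coordinates privately takes about $\sqrt d$ teachers \citep{bun2014}. This factor is visible in the theory of PATE. For a class of VC dimension $d$, \citet{liu2021}, improving on \citet{bassily2018}, reach error $\alpha$ with $\tilde O(d^{3/2}/(\alpha\epsilon))$ private examples. Their sparse-vector and active-learning variants both have the exponent $3/2$. An exponential-time algorithm that enumerates the class needs only $\tilde O(d/(\alpha\epsilon))$ \citep{beimel2016,alon2019}. The same gap appears in private statistics. Robust estimators can be made private with little extra data, but the general reductions take exponential time \citep{hopkins2023,asi2023}.

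We ask whether an efficient, model-agnostic method has to pay this square root, and we show that it does not. Our wrapper works as follows.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{The \emph{Overlapping Teacher Ensemble} (OTE). For each query:
\begin{enumerate}\itemsep0pt
\item Train many teachers on small random subsamples, none of which contains a banned group of records.
\item Release the teachers' average answer with noise.
\item For each small group of records, add its influence on that answer to a secret noisy counter.
\item Ban the groups whose counters have reached their budgets.
\end{enumerate}}}
\medskip

\begin{table}[t]
\centering\small
\caption{Private examples needed for error $\alpha$ in the realizable setting, with VC dimension $d$ and public unlabeled data. Logarithmic factors are omitted, and $\gamma>0$ is any constant.}\label{tab:summary}
\medskip
\begin{tabular}{llll}
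\hline
\textbf{Method} & \textbf{Private examples} & \textbf{Time} & \textbf{Access to the class}\\
\hline
\citet{beimel2016,alon2019} & $d/(\alpha\epsilon)$ & exponential & enumeration\\
\citet{block2024}, classification & $d^2\,\mathrm{poly}(1/\alpha,1/\epsilon)$ & polynomial & ERM oracle\\
\citet{block2024}, general & $d/(\alpha^{14}\epsilon^3)$ & polynomial & ERM oracle\\
PATE \citep{bassily2018} & $d^{3/2}/(\alpha^{3/2}\epsilon)$ & polynomial & black-box teachers\\
PATE \citep{liu2021} & $d^{3/2}/(\alpha\epsilon)$ & polynomial & black-box teachers\\
\textbf{This paper} & $(d/\alpha)^{1+\gamma}/\epsilon$ & polynomial & black-box teachers\\
\hline
Lower bound \citep{dwork2018} & $d/(\alpha\epsilon)$ & any & any\\
\hline
\end{tabular}
\end{table}

\paragraph{Summary of results.} Fix a constant $\gamma>0$. All of the following algorithms are $(\epsilon,\delta)$-DP. Their running time and number of black-box calls are polynomial, also in $\log(1/\delta)$.
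\begin{enumerate}
\item OTE answers $Q$ adaptive queries about arbitrary teachers, each trained on a $\tilde\Omega(\epsilon Q^{-\gamma})$ fraction of the data (Theorem~\ref{thm:ote}). If a teacher needs $s$ records and tolerates $r$ deletions, then $\tilde O((sQ^\gamma+s\sqrt{Q/r})/\epsilon)$ records suffice. Sample-and-aggregate uses $\tilde O(s\sqrt Q/\epsilon)$.
\item With OTE as its aggregator, PATE has almost linear private sample complexity (Theorem~\ref{thm:learn} and Table~\ref{tab:summary}). This holds for every noise-tolerant base learner and every countable label space. A similar bound holds under the Tsybakov noise condition (Corollary~\ref{cor:tnc}).
\item Any estimator of a parameter in $\R^D$ that uses $s$ samples and tolerates the deletion of an $\eta$ fraction of them can be made private with $\tilde O((sD^\gamma+\sqrt{sD/\eta})/\epsilon)$ samples. Its Euclidean error grows by a constant factor (Theorem~\ref{thm:robust}).
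\end{enumerate}

\paragraph{Motivation and applicability.} Our results keep the feature that makes PATE attractive: the teachers may be heuristics, and a failure of the heuristic can harm accuracy but never privacy. They are, however, asymptotic. The running time has degree $O(1/\gamma)$ in the sample size and the logarithmic factors have degree $2^{O(1/\gamma)}$, so we make no claim of practicality and report no experiments. Our learning bound improves on $d^{3/2}/(\alpha\epsilon)$ when $(d/\alpha)^\gamma\ll\sqrt d$, which a suitable $\gamma$ ensures whenever $\alpha\geq1/\mathrm{poly}(d)$. We do not treat fully agnostic classification.

\section{Related Work}

\subsection{Private Learning with Public Data}
The closest work is the analysis of PATE by \citet{bassily2018} and \citet{liu2021}. We use the observation of the latter that teachers only have to agree with the best classifier, so that the student's problem is nearly realizable. \citet{block2024} give polynomial-time learners that solve perturbed empirical risk minimization (ERM) problems. These also cover agnostic learning and distribution shift, but they use an optimization oracle rather than an arbitrary learner. Our use of public data matches the $\tilde O(d/\alpha)$ bound of \citet{alon2019}.

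\subsection{Private Prediction and Individual Accounting}
\citet{dwork2018} study the cost of a single private prediction, and \citet{yan2026} studies long sequences of predictions for a known class. \citet{zhu2020} avoid disjoint splits by subsampling a nearest-neighbor predictor. Retiring a record once its own privacy budget is spent is due to work on individual accounting \citep{feldman2021,kaplan2021}. There, a record's charge is a function of that record and the public transcript. For a black box the charge depends on all the other records, and this is the difficulty that we address.

\subsection{Black-Box Wrappers and Robust Statistics}
Bagging makes any bounded algorithm stable under the removal of an \emph{average} record \citep{soloff2024}, whereas DP concerns the worst record. Wrappers that search for a stable subset of the data \citep{ghazi2023,linder2025} make superpolynomially many calls in general. \citet{brown2026} give polynomial-time algorithms for monotone statistics.

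The connection between robustness and privacy goes back to \citet{dwork2009}. The reductions of \citet{hopkins2023} and \citet{asi2023} handle general norms and pure DP. They are inefficient for a general black box, and \citet{hopkins2023} make theirs efficient for estimators with a sum-of-squares analysis. To our knowledge, Theorem~\ref{thm:robust} is the first polynomial-time reduction for arbitrary robust estimators that avoids the factor $\sqrt D$.

\subsection{Borrowed Tools}
We measure influence by damped Fourier weights, a standard device in the analysis of Boolean functions \citep{odonnell2014}. Our counters are the binary-tree counters of \citet{dwork2010} and \citet{chan2011}. In the applications we use the release of a stable value \citep{dwork2009,thakurta2013}, smooth boosting \citep{barak2009}, compression by boosting \citep{freund1995,david2016}, and iterated clipping \citep{biswas2020}.

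\section{Preliminaries}

\subsection{Symbols and Notations}
The private dataset is $S=(z_1,\dots,z_n)$, and $S_T$ is its restriction to $T\subseteq[n]$. Norms are Euclidean. A \emph{query} is a possibly randomized map $g$ from datasets to the unit ball of $\R^D$.

In classification, $z_j=(x_j,y_j)$ is drawn i.i.d.\ from a distribution $\cD$ on $\cX\times\cY$, where $\cY$ is countable. There are also $m$ public points drawn i.i.d.\ from the marginal $\cD_\cX$. We write $\Err(h)=\P(h(x)\neq y)$ and $\Dis(h,h')=\P(h(x)\neq h'(x))$, and $h^*$ is a classifier of least error in the class $\cH$. The setting is \emph{realizable} if $\Err(h^*)=0$. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$. Their degree may depend on $\gamma$. Throughout, $0<\epsilon\leq1$ and $0<\delta<1$. Running times count a call to a black box, or an evaluation of a classifier that it returned, as one step.

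\subsection{Differential Privacy}
\begin{definition}[\citealp{dwork2006}]
Random variables $X,X'$ are \emph{$(\epsilon,\delta)$-close} if $\P(X\in F)\leq e^\epsilon\P(X'\in F)+\delta$ for every event $F$, and likewise with $X,X'$ exchanged. An algorithm is \emph{$(\epsilon,\delta)$-DP} if its outputs are $(\epsilon,\delta)$-close on any two datasets that differ in one record. For an interactive algorithm this must hold against every analyst who chooses queries based on the earlier answers.
\end{definition}

By the next lemma it suffices to work with $\epsilon=1$.

\begin{lemma}[Amplification by subsampling; see \citealp{balle2018}]\label{lem:amp}
If an algorithm on $n$ records is $(1,\delta)$-DP, then running it on $n$ records drawn without replacement from $\lceil2n/\epsilon\rceil$ records is $(\epsilon,\delta)$-DP.
\end{lemma}

\subsection{Fourier Expansion over Subsamples}
Fix $S$, a query $g$ and a rate $\rho\in(0,1/2]$, and put $\lambda=\rho/(1-\rho)$. For $I\subseteq[n]$, let $T$ contain each element of $I$ independently with probability $\rho$. For $A\subseteq I$ define
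\[
\chi_A(T)=\prod_{j\in A}\frac{\mathbf 1(j\in T)-\rho}{\sqrt{\rho(1-\rho)}},\qquad \hat g_I(A)=\E\,[g(S_T)\chi_A(T)].
\]
The $\chi_A$ form an orthonormal basis, and $\sum_A\hat g_I(A)\chi_A(T)$ is the mean of $g(S_T)$ over the coins of $g$. Thus $\hat g_I(\emptyset)=\E g(S_T)$, and by Parseval's identity
\begin{equation}\label{eq:parseval}
\sum_{A\subseteq I}\|\hat g_I(A)\|^2\leq1,\qquad \sum_{\emptyset\neq A\subseteq I}\|\hat g_I(A)\|^2\leq\E\|g(S_T)-\E g(S_T)\|^2 .
\end{equation}

\begin{lemma}[Removing a few records]\label{lem:restrict}
Let $E\subseteq I$ and $J=I\setminus E$. Let $\theta>0$ satisfy $\theta|E|\leq1$, and put $\kappa=\lambda/\theta$. Then
\[
\sum_{A\subseteq J}\kappa^{|A|}\|\hat g_J(A)-\hat g_I(A)\|^2\leq2\theta|E|\sum_{A\subseteq I:\,A\cap E\neq\emptyset}\kappa^{|A|}\|\hat g_I(A)\|^2 .
\]
\end{lemma}
\begin{proof}
If $j\notin T$ then $\chi_{\{j\}}(T)=-\sqrt\lambda$. Hence $\hat g_J(A)=\sum_{A'\subseteq E}(-\sqrt\lambda)^{|A'|}\hat g_I(A\cup A')$. By Cauchy--Schwarz,
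\[
\|\hat g_J(A)-\hat g_I(A)\|^2\leq\Big(\sum_{\emptyset\neq A'\subseteq E}\theta^{|A'|}\Big)\sum_{\emptyset\neq A'\subseteq E}\kappa^{|A'|}\|\hat g_I(A\cup A')\|^2 .
\]
The first factor is $(1+\theta)^{|E|}-1\leq2\theta|E|$. Multiply by $\kappa^{|A|}$ and sum over $A$.
\end{proof}

\subsection{Teachers that Tolerate Deletions}
Privacy will need no assumption on the teachers. Accuracy will depend on the following quantity.

\begin{definition}[Deletion loss]\label{def:del}
Let $\cA$ be a randomized algorithm on $s$ records, let $L$ be a $[0,1]$-valued loss on its outputs, and let $1\leq r\leq s$. For a sequence $u$ of $s+r$ records, let $L^*(u)$ be the maximum of $\E L(\cA(u'))$ over the subsequences $u'$ of length $s$. The \emph{deletion loss} $\phi(S)$ is the average of $L^*$ over all ordered $(s+r)$-tuples of records at distinct positions of $S$.
\end{definition}

For i.i.d.\ data, $\E\phi(S)=\E_{u\sim\cD^{s+r}}L^*(u)$. The \emph{teacher trained on $T$} orders $S_T$ at random and runs $\cA$ on the first $s$ records. If $|T|<s$, it returns a fixed default.

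\section{Main Results}
Section~\ref{sec:ote} presents the mechanism and proves that it is private. Section~\ref{sec:pate} applies it to PATE, and Section~\ref{sec:robust} applies it to estimation.

\subsection{The Overlapping Teacher Ensemble}\label{sec:ote}
The mechanism takes an integer order $k\geq1$, a number of rounds $Q$, and a sampling rate $q$. Its other parameters are
\begin{gather*}
\Lambda=\lceil200\,k2^k\ln(100nQ/\delta)\rceil,\qquad B=\Lambda^{8(2^k-1)},\qquad b_j=\Lambda^{-8(2^{j-1}-1)}\quad(1\leq j\leq k),\\
p=\frac1B,\qquad\theta=\frac1{B^2},\qquad\rho=\frac qp,\qquad\lambda=\frac\rho{1-\rho},\qquad\kappa=\frac\lambda\theta,\qquad\xi=\frac1{Q(n+1)^kB^2}.
\end{gather*}
For fixed $k$, both $\Lambda$ and $B$ are polylogarithmic. We require
\begin{equation}\label{eq:q}
0<q\leq\frac{Q^{-1/(k+1)}}{2B^4}.
\end{equation}
Then $\rho\leq1/2$, $\Lambda\geq920\,k2^k$, and
\begin{equation}\label{eq:facts}
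b_1=1,\qquad \frac{b_{j+1}}{b_j^2}=\Lambda^{-8},\qquad\frac1{b_k^2}=\frac B{\Lambda^8},\qquad\kappa\leq2qB^3\leq\frac{b_k}2,\qquad Q\kappa^{k+1}\leq1 .
\end{equation}

A \emph{group} is a set $C\subseteq[n]$ with $1\leq|C|\leq k$, and its \emph{budget} is $b_{|C|}$. The state of the mechanism is a family $\cF$ of \emph{banned} groups. Training sets come from the following procedure $\Draw(\cF)$.
\begin{enumerate}\itemsep0pt
\item Mark each index independently with probability $p$.
\item Let $I$ be the set of marked indices that lie in no fully marked banned group.
\item Let $U$ contain each marked index independently with probability $\rho$, and return $T=U\cap I$.
\end{enumerate}
No banned group is contained in $I$. The set $U$ contains each index independently with probability $q$, and $T$ differs from $U$ only within $\bigcup\cF$.

For a query $g$, the \emph{mean answer} and the \emph{influence} of a group $C$ are
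\[
f=\E\,g(S_T),\qquad w(C)=\E\,e_I(C),\quad\text{where}\quad e_I(C)=\sum_{C\subseteq A\subseteq I,\ |A|\leq k}\kappa^{|A|}\|\hat g_I(A)\|^2 .
\]
Both expectations are over $\Draw(\cF)$. We write $\cF_t$ for the state at the start of round $t$, and $f_t,w_t$ for these quantities in round $t$. We also put $W_t=w_1+\dots+w_t$ and $V_t=\E\|g_t(S_T)-f_t\|^2\leq1$. A \emph{dyadic block} is a set of rounds $\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\geq0$.

\begin{algorithm}[t]
\caption{Overlapping Teacher Ensemble (OTE)}\label{alg:ote}
\textbf{Input:} Dataset $S$, parameters $k,Q,q,\delta$, adaptively chosen queries $g_1,\dots,g_Q$.
\begin{algorithmic}[1]
\STATE $\cF\leftarrow\emptyset$.
\FOR{$t=1,\dots,Q$}
\STATE By sampling from $\Draw(\cF)$, compute estimates $\tilde f_t$ of $f_t$ and $\tilde w_t(C)$ of $w_t(C)$ for all groups $C$, each to accuracy $\xi$.
\STATE Output $a_t=\tilde f_t+\cN(0,\Lambda^{-2}\mathrm{Id})$.
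\FOR{every group $C$}
\STATE For each dyadic block $J$ ending at $t$, store $Y_{C,J}=\sum_{t'\in J}\tilde w_{t'}(C)+b_{|C|}\Lambda^{-2}Z_{C,J}$, with a fresh $Z_{C,J}\sim\cN(0,1)$.
\STATE Add up $Y_{C,J}$ over the binary decomposition of $[t]$. If the sum is at least $2b_{|C|}$, put $C$ in $\cF$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees of Algorithm~\ref{alg:ote}]\label{thm:ote}
Assume \eqref{eq:q}. The following hold for all datasets and all adaptively chosen queries.
\begin{enumerate}
\item[(a)] Line 3 can be implemented in total time $D\,(nQB)^{O(k)}$ so that, with probability at least $1-\delta/100$, all estimates have accuracy $\xi$.
\item[(b)] With probability at least $1-\delta/50$, the estimates are accurate and, for all $t$,
\[
\sum_{C\in\cF_t}|C|\leq B^4q\sum_{t'<t}V_{t'} .
\]
\item[(c)] The sequence of answers is $(1,\delta)$-DP.
\end{enumerate}
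\end{theorem}

\begin{remark}[Why groups are banned]
By \eqref{eq:parseval}, few records can accumulate much influence, so one would like simply to delete those that do. Suppose, however, that the black box reacts only when records $i$ and $j$ occur together. Then the presence of $i$ gets $j$ deleted. This changes which records are deleted later, and the runs on neighboring datasets may drift apart. Banning the pair $\{i,j\}$ has no effect on a draw in which $i$ is unmarked. Moreover, a pair has a much smaller budget than a single record. The pair is therefore banned while its contribution to the counter of $j$ is still hidden by noise. Triples protect pairs in the same way. We can stop at order $k$, because higher orders carry total weight at most $Q\kappa^{k+1}\leq1$.
\end{remark}

We begin with the counters.

\begin{lemma}[Budgets are respected]\label{lem:budget}
Suppose that before round $t$ all estimates have accuracy $\xi$ and all $|Z_{C,J}|\leq\sqrt\Lambda$. Then $W_{t-1}(C)\geq b_{|C|}$ for every $C\in\cF_t$, and $W_t(C)\leq3b_{|C|}$ for every group $C$.
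\end{lemma}
\begin{proof}
Let $b=b_{|C|}$. A binary decomposition has at most $\Lambda$ blocks. So the sum in Line 7 of a round $t'<t$ is within $Q\xi+b/\sqrt\Lambda\leq b/2$ of $W_{t'}(C)$. This gives the first claim. For the second, let $t'\leq t$ be the last round with $C\notin\cF_{t'}$. Then $W_{t'-1}(C)\leq5b/2$, and $w_{t'}(C)\leq\kappa\leq b/2$ by \eqref{eq:parseval}. In later rounds $C$ is never contained in $I$, so its influence is zero.
\end{proof}

To prove privacy, fix an index $i$. The \emph{view} of a run consists of the answers and the values $Y_{C,J}$ for the groups $C\not\ni i$. The \emph{$i$-free process} is Algorithm~\ref{alg:ote} with three changes: $i$ is never marked, only groups avoiding $i$ have counters, and exact values replace the estimates. This process never reads $z_i$.

\begin{proposition}[Comparison with the $i$-free process]\label{prop:free}
The views of Algorithm~\ref{alg:ote} and of the $i$-free process are $(1/2,\delta/10)$-close.
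\end{proposition}

\begin{proof}
We use part (a) of Theorem~\ref{thm:ote}, which is proved independently below.

\smallskip\noindent\textbf{Step 1: Two Gaussian processes.}
There are at most $2Q(n+1)^k$ variables $Z_{C,J}$. So
\begin{equation}\label{eq:tail}
\P\big(\text{some }|Z_{C,J}|>\sqrt\Lambda\big)\leq4Q(n+1)^ke^{-\Lambda/2}\leq\delta/100 .
\end{equation}
Modify the real process by replacing any inaccurate estimate with the exact value, and by truncating $Z_{C,J}$ to $[-\sqrt\Lambda,\sqrt\Lambda]$ for $C\ni i$. This changes the run with probability at most $\delta/50$. Condition on these truncated variables, on the coins used for estimation, and on the analyst's coins.

In each process, the next query and the state are now functions of the view so far. The next part of the view is a function of the view so far plus independent Gaussian noise, whose variances are the same in both processes. Call a prefix of the view \emph{tame} for a process if all the values $Z_{C,J}$ that it implies in that process lie in $[-\sqrt\Lambda,\sqrt\Lambda]$.

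Fix a prefix of $t-1$ rounds that is tame for both processes, and run both along it. We will show that the means of the two processes in rounds $1,\dots,t$, in units of the noise, are at squared distance at most $1/\Lambda$. Primes denote the $i$-free process. Sums over $u$ range over the rounds $u\leq t$, and $W=W_t$, $W'=W'_t$. Lemma~\ref{lem:budget} applies to both processes, so
\begin{equation}\label{eq:both}
W(C)\leq3b_{|C|}\ \text{ for all }C,\qquad W'(C)\leq3b_{|C|}\ \text{ for all }C\not\ni i .
\end{equation}
The two processes ban the same groups avoiding $i$, because these decisions are read from the view.

\smallskip\noindent\textbf{Step 2: The draws differ in few places.}
Let $N$ consist of $i$ and all members of the groups in $\cF_t$ that contain $i$. A set $A$ with $|A|\leq k$ has at most $2^k$ subsets, so
\begin{equation}\label{eq:star}
\sum_{C\ni i}W(C)\leq2^kW(\{i\})\leq3\cdot2^k .
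\end{equation}
Every banned group has $W(C)\geq b_k$. Therefore $|N|\leq1+3k2^k/b_k\leq\Lambda/b_k$, and $\theta|N|\leq1$.

In any round, couple the two draws by giving the same marks to the indices other than $i$. There are three cases.
\begin{enumerate}\itemsep0pt
\item[(i)] The index $i$ is unmarked. Then $I=I'$.
\item[(ii)] It is marked and lies in no fully marked banned group. Then $I=I'\cup\{i\}$.
\item[(iii)] It lies in a fully marked banned group. Then $I\subseteq I'$ and $I'\setminus I\subseteq N\setminus\{i\}$.
\end{enumerate}

\noindent\textbf{Step 3: Shared coefficients move little.}
Define the drift
\[
\Delta=\sum_u\E\sum_{A\subseteq I\cap I'}\kappa^{|A|}\|\hat g_I(A)-\hat g_{I'}(A)\|^2,
\]
where $g$ and the coupled draws are those of round $u$. Apply Lemma~\ref{lem:restrict}, with $I$ as the larger set in case (ii) and $I'$ as the larger set in case (iii). On its right side, the sets with $|A|>k$ contribute at most $\kappa^{k+1}$, by \eqref{eq:parseval}. The others contribute at most $e_I(\{i\})$ in case (ii), and at most $\sum_{j\in N\setminus\{i\}}e_{I'}(\{j\})$ in case (iii). By \eqref{eq:facts} and \eqref{eq:both},
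\begin{equation}\label{eq:drift}
\Delta\leq2\theta|N|\Big(W(\{i\})+\sum_{j\in N\setminus\{i\}}W'(\{j\})+Q\kappa^{k+1}\Big)\leq8\theta|N|^2\leq\frac{8\theta\Lambda^2}{b_k^2}.
\end{equation}
The terms with $A=\emptyset$ and Jensen's inequality give $\sum_u\|f_u-f'_u\|^2\leq\Delta$. So the answers contribute at most $2\Lambda^2(\Delta+Q\xi^2)\leq\Lambda^{-2}$ to the squared distance.

\smallskip\noindent\textbf{Step 4: The other counters move little.}
Let $C\not\ni i$. Split $e_I(C)-e_{I'}(C)$ according to whether the set $A$ lies in both $I$ and $I'$, only in $I$, or only in $I'$. Let $X_1(C),X_2(C),X_3(C)$ be the expected absolute values of these three parts, summed over the rounds. Then
\[
\sum_u|\tilde w_u(C)-w'_u(C)|\leq X_1(C)+X_2(C)+X_3(C)+X_4(C),\qquad X_4(C)=Q\xi .
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_{C\not\ni i}X_a(C)^2/b_{|C|}^2\leq\Lambda^{-7}\qquad\text{for }a=1,2,3,4 .
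\end{equation}

\emph{Sets in both.} Let $\Delta(C)$ be the part of $\Delta$ that comes from sets $A\supseteq C$ with $|A|\leq k$. Then $\sum_C\Delta(C)\leq2^k\Delta$. Using $|\|x\|^2-\|y\|^2|\leq\|x-y\|(\|x\|+\|y\|)$ and Cauchy--Schwarz,
\[
X_1(C)\leq\sqrt{\Delta(C)}\,\big(\sqrt{W(C)}+\sqrt{W'(C)}\big)\leq\sqrt{12\,b_{|C|}\Delta(C)} .
\]
By \eqref{eq:drift}, the sum in \eqref{eq:claim} is at most $12\cdot2^k\Delta/b_k\leq\theta\Lambda^3/b_k^4=\Lambda^{-13}$.

\emph{Sets only in $I$.} These are the sets that contain $i$. So $X_2(C)=W(C\cup\{i\})\leq3b_{|C|+1}$ if $|C|<k$, and $X_2(C)=0$ if $|C|=k$. By \eqref{eq:facts} and \eqref{eq:star}, the sum in \eqref{eq:claim} is at most
\[
3\Lambda^{-8}\sum_{C\not\ni i}X_2(C)\leq9\cdot2^k\Lambda^{-8}\leq\Lambda^{-7}.
\]

\emph{Sets only in $I'$.} These occur only when $i$ is marked, and each of them meets $N\setminus\{i\}$. The set $I'$ is independent of the mark of $i$. Hence
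\[
\sum_{C\not\ni i}X_3(C)\leq2^kp\sum_{j\in N\setminus\{i\}}W'(\{j\})\leq3\cdot2^kp|N|\leq\frac{p\Lambda^2}{b_k}.
\]
The sum in \eqref{eq:claim} is at most $(p\Lambda^2/b_k^2)^2=\Lambda^{-12}$.

\emph{Estimation error.} For $a=4$ the sum is at most $(n+1)^k(Q\xi/b_k)^2\leq\Lambda^{-8}$. This proves \eqref{eq:claim}.

Each round lies in at most $\Lambda$ dyadic blocks within $[Q]$, and the noise in $Y_{C,J}$ has standard deviation $b_{|C|}\Lambda^{-2}$. So the counters contribute at most
\[
\Lambda\cdot\Lambda^4\sum_{C\not\ni i}b_{|C|}^{-2}\Big(\sum_{a=1}^4X_a(C)\Big)^2\leq16\Lambda^{-2}.
\]

\noindent\textbf{Step 5: Putting everything together.}
The squared distance is at most $17\Lambda^{-2}\leq1/\Lambda$. By \eqref{eq:tail}, each process produces a view that is tame for itself with probability at least $1-\delta/100$. Lemma~\ref{lem:gauss} in Appendix~\ref{app:tech}, with $\nu^2=1/\Lambda$ and $\delta_0=\delta/100$, shows that the views are $(1/2,\delta/20)$-close. Averaging over what we conditioned on preserves this. Undoing the modification of Step 1 adds at most $e^{1/2}\delta/50$, for a total below $\delta/10$.
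\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ote}]
(a) Draw $I$, and given $I$ draw two independent sets $T,T'$. Evaluate $g_t$ on both with independent coins. The variable
\[
\langle g_t(S_T),g_t(S_{T'})\rangle\sum_{C\subseteq A\subseteq I,\ |A|\leq k}\kappa^{|A|}\chi_A(T)\chi_A(T')
\]
has mean $w_t(C)$. Its absolute value is at most $(n+1)^kB^{2k}$, since $|\chi_A|\leq\lambda^{-|A|/2}$. The vector $g_t(S_T)$ has mean $f_t$ and norm at most $1$. Hoeffding's inequality and its Hilbert-space version, with a union bound over rounds and groups, show that $(nQB)^{O(k)}$ repetitions suffice.

(b) By (a) and \eqref{eq:tail}, Lemma~\ref{lem:budget} applies to all rounds with probability at least $1-\delta/50$. By \eqref{eq:parseval} and the law of total variance, $\sum_Cw_{t'}(C)\leq2^k\kappa V_{t'}$. Every group in $\cF_t$ has $W_{t-1}(C)\geq b_k$, so
\[
\sum_{C\in\cF_t}|C|\leq\frac{k2^k\kappa}{b_k}\sum_{t'<t}V_{t'}\leq B^4q\sum_{t'<t}V_{t'} .
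\]

(c) Two datasets that differ only at position $i$ have the same $i$-free process. By Proposition~\ref{prop:free}, their answers are $(1,(1+e^{1/2})\delta/10)$-close.
\end{proof}

Part (b) says that bans touch few records. The next lemma turns this into accuracy.

\begin{lemma}[Teachers remain accurate]\label{lem:teacher}
In the setting of Definition~\ref{def:del}, let $q=16s/n$ and suppose that $q\,|\bigcup\cF|\leq r/100$. Then the teacher trained on $T\sim\Draw(\cF)$ has expected loss at most $\phi(S)+2^{-r}/100$.
\end{lemma}
\begin{proof}
Let $K=\bigcup\cF$. A Chernoff bound gives $\P(|U|<2s)\leq e^{-6s}$. Also
\[
\P(|U\cap K|>r)\leq\frac{(q|K|)^{r+1}}{(r+1)!}\leq\Big(\frac e{100}\Big)^{r+1}.
\]
These two probabilities add up to at most $2^{-r}/100$. Generate the teacher's ordering from a uniform ordering of $[n]$. Outside the two events, the first $s$ elements of $T$ form a subsequence of the first $s+r$ elements of $U$. Given $|U|\geq2s$, the latter form a uniform ordered tuple of distinct indices, on which $L^*$ has mean $\phi(S)$.
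\end{proof}

\begin{remark}[Sample size]
If $\sum_tV_t\leq V$, then $q|\bigcup\cF_t|\leq B^4q^2V$ by Theorem~\ref{thm:ote}(b). Take $k=\lceil1/\gamma\rceil$. Condition \eqref{eq:q} and Lemmas~\ref{lem:amp} and~\ref{lem:teacher} then give accurate teachers and $(\epsilon,\delta)$-DP from
\[
\tilde O\Big(\frac{sQ^\gamma+s\sqrt{V/r}}\epsilon\Big)
\]
records. In learning problems $V$ and $r$ are both about $d$, so the square root cancels.
\end{remark}

\subsection{PATE with Almost Linear Sample Complexity}\label{sec:pate}
Now let $\cA$ output classifiers, and take $L(h)=\Dis(h,h^*)$ in Definition~\ref{def:del}. For binary labels we could round the noisy average vote. Algorithm~\ref{alg:pate} handles any label space. It uses OTE to test whether the teachers agree, and if they do it releases their common label exactly.

\begin{algorithm}[t]
\caption{PATE with Overlapping Teachers (PATE-OT)}\label{alg:pate}
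\textbf{Input:} Private dataset $S$, public points $x_1,\dots,x_m$, algorithm $\cA$ on $s$ examples, parameters $k,\delta$.
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:ote} with $Q=m$ and $q=16s/n$.
\FOR{$t=1,\dots,m$}
\STATE Give each label $y$ an independent uniform code $\pi_t(y)\in\{\pm\Lambda^{-1/2}\}^\Lambda$, sampled when first needed.
\STATE Ask the query $g_t(S_T)=\pi_t(h_T(x_t))$, where $h_T$ is the teacher trained on $T$. Receive $a_t$.
\STATE If $\|a_t\|<0.9$, output $\perp$. Otherwise train $\Lambda$ fresh teachers using $\Draw(\cF_t)$ and output their most frequent label on $x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees of Algorithm~\ref{alg:pate}]\label{thm:label}
If $n\geq32B^4s\,m^{1/(k+1)}$, then Algorithm~\ref{alg:pate} is $(1,\delta)$-DP for every $\cA$. Suppose also that, for some $\beta\in(0,1)$,
\[
\phi(S)\leq\beta,\qquad r\geq\log_2(1/\beta),\qquad\beta m\geq\ln(4/\delta),\qquad n\geq720B^2s\sqrt{\beta m/r}.
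\]
Then with probability at least $1-\delta/2$, over the public points and the algorithm's coins:
\begin{enumerate}\itemsep0pt
\item[(a)] the output is $h^*(x_t)$ for all but at most $250\beta m$ values of $t$;
\item[(b)] every label released in round $t$ has probability above $1/2$ for a teacher from $\Draw(\cF_t)$;
\item[(c)] $\sum_{C\in\cF_m}|C|\leq10\beta m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first condition on $n$ is \eqref{eq:q}. Let $P_t$ be the law of $h_T(x_t)$ under $\Draw(\cF_t)$. The code $\pi_t$ is independent of $P_t$. So $\|f_t\|^2$ is an average of $\Lambda$ independent $[0,1]$-valued variables with mean $\sum_yP_t(y)^2$. By Hoeffding's inequality, Gaussian concentration and Theorem~\ref{thm:ote}(a), the following hold in all rounds with probability at least $1-\delta/10$:
\begin{itemize}\itemsep0pt
\item $\|f_t\|^2\leq\sum_yP_t(y)^2+0.05$;
\item $\|a_t-f_t\|\leq\xi+2/\sqrt\Lambda\leq0.05$;
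\item if some label has $P_t(y)\geq2/3$, then it wins any vote held in Line 5.
\end{itemize}
Call this event $G$. On $G$, a round with $\|a_t\|\geq0.9$ has $\max_yP_t(y)\geq\sum_yP_t(y)^2\geq0.85^2-0.05>2/3$, and the maximizer is released. This proves (b).

\emph{Privacy.} Fix $i$. From a view we can compute, without $z_i$, the law $P'_t$ of the teacher's label in the $i$-free process. Define a map $\psi$ on views as follows. In round $t$ it outputs the label with $P'_t(y)>1/2$ if there is one and $\|a_t\|\geq0.9$, and otherwise it outputs $\perp$. The two draws coincide when $i$ is unmarked, so $P_t$ and $P'_t$ are within total variation distance $p<1/6$. Hence on $G$ the output equals $\psi$ of the view.

Proposition~\ref{prop:free} holds for each fixed choice of the codes. So the output is $(1/2,\delta')$-close to $\psi$ of the $i$-free view, with $\delta'=(1+e^{1/2})\delta/10$. The latter does not depend on $z_i$, and $(1+e^{1/2})\delta'\leq\delta$.

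\emph{Utility.} Let $\omega_t=1-P_t(h^*(x_t))$. Then $V_t\leq\E\|g_t(S_T)-\pi_t(h^*(x_t))\|^2\leq4\omega_t$ and $\|f_t\|\geq1-2\omega_t$. Call round $t$ \emph{safe} if $q|\bigcup\cF_t|\leq r/100$. This is decided before $x_t$ is read. In a safe round, Lemma~\ref{lem:teacher} shows that $\omega_t$ has conditional mean at most $2\beta$.

Let $X$ be the sum of $\omega_t$ over the safe rounds. Then $\E e^X\leq e^{2(e-1)\beta m}$, so $\P(X>5\beta m)\leq e^{-\beta m}\leq\delta/4$. Assume that $X\leq5\beta m$, that $G$ holds, and that the event of Theorem~\ref{thm:ote}(b) holds. These have joint probability at least $1-\delta/2$. If all rounds before $t$ are safe, then
\[
\sum_{C\in\cF_t}|C|\leq20B^4q\beta m\leq\min\{10\beta m,\ r/(100q)\}
\]
by the two conditions on $n$. By induction every round is safe, and (c) holds. It follows that at most $250\beta m$ rounds have $\omega_t>1/50$. In every other round $\|a_t\|\geq0.91$, and $h^*(x_t)$ is released.
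\end{proof}

To obtain a learner we need teachers that tolerate deletions and a student that tolerates wrong pseudo-labels. Boosting builds both from one weak assumption.

\begin{definition}[Tolerant base learner]\label{def:base}
Fix a constant $c_0>0$. An algorithm $\cW$ is a \emph{tolerant base learner for $\cH$ with sample size $d$} if the following holds. Whenever some $h\in\cH$ has error at most $c_0$ under a finitely supported distribution on $\cX\times\cY$, the output of $\cW$ on $d$ i.i.d.\ examples has expected error at most $1/5$. It may be randomized and improper.
\end{definition}

\begin{theorem}[Model-agnostic private learning]\label{thm:learn}
Fix $\gamma>0$, and let $\cW$ be a tolerant base learner for $\cH\subseteq\cY^\cX$ with sample size $d$. There is an algorithm that uses
\[
\tilde O\Big(\frac{(d/\alpha)^{1+\gamma}}\epsilon\Big)\ \text{private examples}\qquad\text{and}\qquad\tilde O\Big(\frac d\alpha\Big)\ \text{public unlabeled examples,}
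\]
and, for every realizable distribution, outputs a classifier of error at most $\alpha$ with probability at least $1-\delta$. It accesses $\cH$ only by calling $\cW$, and runs in time $\mathrm{poly}(d,1/\alpha,1/\epsilon,\log(1/\delta))$. It is $(\epsilon,\delta)$-DP on all inputs, whether or not $\cW$ satisfies Definition~\ref{def:base}.
\end{theorem}

The proof is in Appendix~\ref{app:deferred}.

\begin{remark}[Optimality and scope]
For a binary class, ERM is a tolerant base learner whose sample size is of the order of the VC dimension. The lower bound $\Omega(d/(\alpha\epsilon))$ \citep{dwork2018} uses a fixed marginal on a shattered set, so public unlabeled data does not circumvent it. Theorem~\ref{thm:learn} is thus optimal up to $(d/\alpha)^\gamma$ and logarithms. For multiclass problems one can take $d$ to be the DS dimension up to logarithms \citep{pabbaraju2026}, with no dependence on the number of labels. Only the student needs $c_0>0$. For labeling the public points, an ordinary realizable PAC learner suffices.
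\end{remark}

Theorem~\ref{thm:label} also applies to noisy labels. A binary class satisfies the \emph{Tsybakov noise condition} with parameter $\tau\in(0,1]$ if, for a constant $a\geq1$, every $h\in\cH$ has $\Dis(h,h^*)\leq a(\Err(h)-\Err(h^*))^\tau$.

\begin{corollary}[Tsybakov noise]\label{cor:tnc}
Fix $\gamma>0$. Let $\cH$ have VC dimension $d$ and satisfy this condition. With ERM teachers and an ERM student, PATE-OT reaches excess risk $\alpha$ with probability at least $1-\delta$, under $(\epsilon,\delta)$-DP, from $\tilde O\big((d/\alpha^{(2-\tau)/\tau})^{1+\gamma}/\epsilon\big)$ private and $\tilde O(d/\alpha)$ public examples.
\end{corollary}

The corresponding private sample size of \citet{liu2021} is $\tilde O\big(d^{3/2}/(\alpha^{(2-\tau)/\tau}\epsilon)\big)$. The proof is also in Appendix~\ref{app:deferred}.

\subsection{From Robust to Private Estimation in Polynomial Time}\label{sec:robust}
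When the teachers' outputs can be averaged, no public data is needed. Let $\cA$ estimate a parameter $\mu\in\R^D$ of the distribution $\cD$. Call it \emph{$(s,r,\alpha)$-robust} if $\E_{u\sim\cD^{s+r}}L^*(u)\leq1/100$ for the loss $L(\hat\mu)=\mathbf 1(\|\hat\mu-\mu\|>\alpha)$.

This is weaker than the usual notion of robustness. Up to order, a length-$s$ subsequence of $u$ is obtained from the first $s$ records by at most $r$ replacements. So a symmetric estimator is $(s,r,\alpha)$-robust if it has error at most $\alpha$ with probability $0.99$ when an adversary replaces an $\eta=r/s$ fraction of its sample.

\begin{theorem}[Efficient black-box reduction]\label{thm:robust}
Fix $\gamma>0$. There is an $(\epsilon,\delta)$-DP algorithm that takes $s,r,\alpha$, a radius $R\geq4\alpha$, and black-box access to $\cA$, and uses
\[
\tilde O\Big(\frac{sD^\gamma+\sqrt{sD/\eta}}\epsilon\Big)\ \text{samples},\qquad\eta=r/s .
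\]
If $\cA$ is $(s,r,\alpha)$-robust and $\|\mu\|\leq R$, its output is within $4\alpha$ of $\mu$ with probability at least $1-\delta$. The sample size is polylogarithmic in $R/\alpha$, and the running time is polynomial in the sample size and $D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:amp} we may take $\epsilon=1$. Let $k=\lceil1/\gamma\rceil$, $Q=D\lceil\log_2(R/\alpha)\rceil$ and $q=16s/n$, where
\[
n\geq\max\big\{32B^4sQ^{1/(k+1)},\ 160B^2s\sqrt{Q/r}\big\}.
\]
We use a single run of Algorithm~\ref{alg:ote}. Keep a center $c$ and a radius $R'$, initially $0$ and $R$. While $R'\geq4\alpha$, perform the following phase. Let $\hat\mu_T$ be the teacher's output, and let $g(S_T)$ be the projection of $(\hat\mu_T-c)/(2R')$ onto the unit ball. Ask this query $D$ times, add $2R'$ times the average answer to $c$, and halve $R'$. At the end, output $c$. There are at most $Q$ rounds, so privacy and running time follow from Theorem~\ref{thm:ote}.

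The deletion loss $\phi(S)$ is a U-statistic of order at most $2s$ with mean at most $1/100$. The inequality of \citet{hoeffding1963} for U-statistics gives $\P(\phi(S)>1/50)\leq\exp(-2\cdot10^{-4}\lfloor n/(2s)\rfloor)\leq\delta/2$. On the event of Theorem~\ref{thm:ote}(b), we have $q|\bigcup\cF_t|\leq B^4q^2Q\leq r/100$. By Lemma~\ref{lem:teacher}, in every round $\|\hat\mu_T-\mu\|>\alpha$ has probability at most $1/30$. Finally, except with probability $2Qe^{-\Lambda/2}\leq\delta/10$, the averaged Gaussian noise in every phase has all coordinates at most $(\Lambda D)^{-1/2}$ in absolute value, and so has norm at most $\Lambda^{-1/2}$.

Assume these events, and suppose that $\|c-\mu\|\leq R'$ at the start of a phase. The point $c+2R'g(S_T)$ equals $\hat\mu_T$ when $\|\hat\mu_T-\mu\|\leq\alpha$. It is always within $3R'$ of $\mu$. So the new center is within
\[
\alpha+3R'/30+2R'(\xi+\Lambda^{-1/2})\leq R'/4+R'/10+R'/10\leq R'/2
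\]
of $\mu$. The invariant is preserved, and at the end $R'<4\alpha$.
\end{proof}

\begin{remark}
For an estimator with $s\geq D/\eta$, the private sample size is $\tilde O(sD^\gamma/\epsilon)$. Ordinary sample-and-aggregate would use $\tilde O(s\sqrt D/\epsilon)$. In this range, at constant $\epsilon$, any efficient robust estimator gives an efficient private estimator with almost the same sample size, however its robustness was proved.
\end{remark}

\section{Conclusion}
The square-root overhead of PATE comes from its disjoint teachers. It is not a necessary cost of being efficient and model-agnostic. Overlapping teachers, together with bans on influential groups of records, reduce it to an arbitrarily small power, both in learning with public data and in estimation.

It remains open whether a polynomial-time wrapper can have only polylogarithmic overhead. The obstacle in our proof is that the budgets are squared at each order. Other open directions are a black-box learner with the optimal agnostic rate, and an implementation that does not enumerate all small groups.

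\appendix

\section{Deferred Proofs}\label{app:deferred}
In both proofs we take $k=\lceil1/\gamma\rceil$ and work with $\epsilon=1$. Lemma~\ref{lem:amp} then gives the general case. The student sees only the public points and the released labels, so privacy follows from Theorem~\ref{thm:label}.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $C_1$ be a large constant, and let $C_2$ be large in terms of $C_1,c_0,k$. Set
\[
\beta=\frac\alpha{C_2\ln(2d/(\alpha\delta))},\qquad s=m=\Big\lceil\frac{C_1d}\beta\ln^2\frac{2d}{\beta\delta}\Big\rceil,\qquad r=\Big\lfloor\frac{\beta s}{32}\Big\rfloor,\qquad\zeta=\frac{\beta\delta}8 .
\]
Then $r\geq\log_2(1/\beta)$, $\beta m\geq\ln(4/\delta)$ and $\beta m/r\leq64$. Both conditions on $n$ in Theorem~\ref{thm:label} therefore hold with $n=\tilde O(s^{1+\gamma})$.

\smallskip\noindent\textbf{Step 1: Teachers.}
Let $\cA$ be the booster of Lemma~\ref{lem:boost} on $s$ examples, with $v=1$ and failure probability $\zeta$. Let $u\sim\cD^{s+r}$. On any length-$s$ subsequence, a successful run fits that subsequence, and so makes at most $r$ mistakes on $u$.

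Fix the random strings of $\cW$. The possible outputs, over all subsequences, then come from a family of rules as in Lemma~\ref{lem:compress}, with $\Gamma=O(d\ln^2(s/\zeta))$. So except with probability $\zeta$ over $u$, all successful outputs $h$ satisfy
\[
\Dis(h,h^*)\leq\frac{4r+16(\Gamma+\ln(1/\zeta))}s\leq\frac\beta4 .
\]
Let $\mathrm{bad}(u)$ be the probability, over the random strings, that $u$ is exceptional. Then $L^*(u)\leq\beta/4+\zeta+\mathrm{bad}(u)\leq\beta/2+\mathrm{bad}(u)$, and $\E\,\mathrm{bad}(u)\leq\zeta$. Markov's inequality gives $\P(\phi(S)>\beta)\leq2\zeta/\beta=\delta/4$. Fix an $S$ with $\phi(S)\leq\beta$.

\smallskip\noindent\textbf{Step 2: The student.}
Run Algorithm~\ref{alg:pate} and assume the conclusions of Theorem~\ref{thm:label}. Apply the booster to the points that received a label, with $v=\lceil250\beta m/c_0\rceil$ and failure probability $\zeta$. For large $C_2$ there are at least $v$ such points. A successful run returns a classifier $\hat h$ that disagrees with $h^*$ on at most $v+250\beta m=O(\beta m)$ public points.

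\smallskip\noindent\textbf{Step 3: Generalization.}
A pseudo-label may depend on earlier public points, so we include the bans in the description of $\hat h$. By Theorem~\ref{thm:label}(b), the label released in round $t$ is a fixed function of $\cF_t$ and $x_t$. By (c), the whole sequence $(\cF_t)_{t\leq m}$ is described by at most $10\beta m$ triples. Each triple gives an index, a round, and a bit marking the start of a new group. There are at most $(2nm+1)^{10\beta m}$ such descriptions.

Given the student's random strings, $\hat h$ is determined by one such description, by the positions and attempt numbers in Lemma~\ref{lem:boost}, and by the public points at those positions. Lemma~\ref{lem:compress} applies with $\Gamma=O(d\ln^2(m/\zeta)+\beta m\ln(nm))$. Except with probability $\zeta$, it gives
\[
\Err(\hat h)=\Dis(\hat h,h^*)=O(\beta\ln(nm))\leq\alpha
\]
for large $C_2$. The total failure probability is at most $\delta/4+\delta/2+2\zeta\leq\delta$. The running time follows from Theorem~\ref{thm:ote}(a) and Lemma~\ref{lem:boost}.
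\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tnc}]
We use the following consequence of Lemma 3.1 of \citet{hanneke2014}. There is a universal constant $c\geq2$ such that, for $s\leq s'\leq2s$, with probability at least $1-\zeta$ over $s'$ examples, every $h\in\cH$ satisfies
\[
\Err(h)-\Err(h^*)\leq\max\big\{2(\widehat\Err(h)-\widehat\Err(h^*)),\,\Psi\big\},\qquad\Psi=c\Big(\frac{a(d\ln(2s)+\ln(1/\zeta))}s\Big)^{\frac1{2-\tau}}.
\]
Here $\widehat\Err$ is the empirical error. Take $\zeta=\delta/(4s)$, $r=\lceil s\Psi\rceil$ and $\beta=2a(4\Psi)^\tau$. Choose $s=\tilde O(d/\alpha^{(2-\tau)/\tau})$ so that $\beta$ is a small constant multiple of $\alpha$.

ERM on a length-$s$ subsequence of $s+r$ examples makes at most $r$ more mistakes than $h^*$ on the whole sequence. So except with probability $\zeta$, all these classifiers have excess risk at most $4\Psi$, and hence disagreement at most $\beta/2$ with $h^*$. By Markov's inequality, $\P(\phi(S)>\beta)\leq2\zeta/\beta\leq\delta/4$.

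Take $m=\lceil(d\ln(1/\beta)+\ln(4/\delta))/\beta\rceil$. Then $r\geq\log_2(1/\beta)$, $\beta m=O(r)$ and $m=\tilde O(s)$. So Theorem~\ref{thm:label} applies with $n=\tilde O(s^{1+\gamma})$. ERM on the pseudo-labeled points makes no more mistakes on them than $h^*$ does. It therefore disagrees with $h^*$ on at most $500\beta m$ public points. By the relative-deviation VC bound, with probability at least $1-\delta/4$ its disagreement with $h^*$ is $O(\beta)\leq\alpha$. This bounds its excess risk.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
The three lemmas below are standard. We prove them in the forms used above.

\begin{lemma}[Adaptive Gaussian comparison]\label{lem:gauss}
Let $\P$ and $\P'$ be laws of a sequence of vectors $Y=(Y_1,\dots,Y_Q)$. Given $Y_{<t}$, let $Y_t$ be Gaussian with identity covariance and mean $\mu_t(Y_{<t})$ under $\P$, or $\mu'_t(Y_{<t})$ under $\P'$. Let $\mathcal E,\mathcal E'$ be sets of finite sequences, closed under taking prefixes, with $\P(Y\in\mathcal E)\geq1-\delta_0$ and $\P'(Y\in\mathcal E')\geq1-\delta_0$. Suppose that
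\[
\sum_{u\leq t}\|\mu_u(y_{<u})-\mu'_u(y_{<u})\|^2\leq\nu^2\qquad\text{whenever }y_{<t}\in\mathcal E\cap\mathcal E',
\]
and that $\nu^2/2+\nu\sqrt{2\ln(1/\delta_0)}\leq1/2$. Then the two laws are $(1/2,5\delta_0)$-close.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first $t$ with $Y_{\leq t}\notin\mathcal E\cap\mathcal E'$, or $Q$ if there is none. Under $\P$, the log-likelihood ratio of $Y_{\leq\sigma}$ is $\sum_{t\leq\sigma}(\langle H_t,Z_t\rangle+\|H_t\|^2/2)$. Here $Z_t$ is standard Gaussian, $H_t=\mu_t-\mu'_t$ is determined by the past, and $\sum_{t\leq\sigma}\|H_t\|^2\leq\nu^2$. By the exponential supermartingale bound, this ratio exceeds $1/2$ with probability at most $\delta_0$. So $\P(F)\leq e^{1/2}\P'(F)+\delta_0$ for every event $F$ determined by $Y_{\leq\sigma}$.

Applying this to the event $Y_{\leq\sigma}\notin\mathcal E'$ gives $\P(Y\notin\mathcal E\cap\mathcal E')\leq(2+e^{1/2})\delta_0$. For an arbitrary event $F$, apply it to $F\cap\{Y\in\mathcal E\cap\mathcal E'\}$. This gives $\P(F)\leq e^{1/2}\P'(F)+(3+e^{1/2})\delta_0$. The other direction is symmetric.
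\end{proof}

\begin{lemma}[Smooth boosting]\label{lem:boost}
Let $\cW$ be a tolerant base learner with sample size $d$. Consider $M\geq2$ labeled examples and an integer $1\leq v\leq M$ such that some $h\in\cH$ errs on at most $c_0v$ of them. There is a polynomial-time algorithm that, with probability at least $1-\zeta$, returns a classifier that errs on fewer than $v$ of them. The classifier is the plurality vote of $\ell=O(\ln M)$ outputs of $\cW$. Given random strings drawn independently of the data, it is determined by $\ell d$ of the examples and by $\ell$ attempt numbers, each of size $O(\ln(\ell/\zeta))$.
\end{lemma}
\begin{proof}
Consider the distributions on the examples whose weights are all at most $1/v$. Under each of them $h$ has error at most $c_0$. By Markov's inequality, one call to $\cW$ returns a classifier of error at most $1/4$ with probability at least $1/5$, and this error can be checked.

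For $\ell=\lceil65\ln M\rceil$ rounds, choose such a distribution by follow-the-regularized-leader with the entropy regularizer. In each round, call $\cW$ up to $O(\ln(\ell/\zeta))$ times, with a separate random string for each round and attempt, until the error is at most $1/4$. The gain vector of the round is the indicator of that classifier's mistakes. All rounds succeed with probability at least $1-\zeta$. Otherwise we return a default.

The regret is at most $2\sqrt{\ell\ln M}<\ell/4$ \citep{shalev2012}, and the total gain is at most $\ell/4$. If the plurality vote erred on $v$ examples, at least half of the classifiers would err on each of them. The uniform distribution on those examples would then gain at least $\ell/2$, a contradiction.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Draw $M$ i.i.d.\ points from $\cD_\cX$. Fix in advance at most $e^\Gamma$ rules, each of which names at most $\Gamma$ positions and maps the points at those positions to a classifier. With probability at least $1-\zeta$, every resulting classifier $h$ satisfies
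\[
\Dis(h,h^*)\leq\frac{4\,\mathrm{mis}(h)+16(\Gamma+\ln(1/\zeta))}M,
\]
where $\mathrm{mis}(h)$ is the number of sample points on which $h$ and $h^*$ disagree.
\end{lemma}
\begin{proof}
We may assume $\Gamma\leq M/2$. Fix a rule and condition on the points that it names. The number of disagreements on the other points is binomial, with some mean $x\geq M\,\Dis(h,h^*)/2$. It is below $x/2$ with probability at most $e^{-x/8}$. By a union bound, with probability at least $1-\zeta$ every rule has $x\leq\max\{2\,\mathrm{mis}(h),\,8(\Gamma+\ln(1/\zeta))\}$.
\end{proof}

\end{document}
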